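# A Short Proof of the Error Guarantee for Multi-stage Stratified Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested summations can be approximated by sampling at every level until an empirical stopping test is passed. Holmes, Gray and Isbell state that their stratified version of this method has relative error at most $\epsilon$ with probability at least $1-\alpha$, provided the initial sample is large enough. Their argument carries a normal approximation through each level of nesting. We prove the guarantee in a few lines from Hoeffding's inequality and continuity. We then prove its asymptotic form for initial samples growing only slightly faster than $\log(1/\epsilon)$, using the Central Limit Theorem at the outermost level alone. Both proofs cover arbitrary depth, adaptive stratification and correlated sampling.

## 1 Introduction

Cross-validation scores for kernel estimators are sums whose terms depend on further sums. Holmes, Gray and Isbell [1] approximate such expressions by recursive sampling, with each call choosing its own sample size. Their main result is a relative error guarantee, stated for flat, nested and stratified summations in their Theorems 1, 3 and 4. Its hypothesis is that the initial sample size $m_{min}$ is large enough for the estimate to be in its "asymptotic normal regime."

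That hypothesis is not quantified, and it can be made precise in two ways: 1) the tolerance is fixed, and confidence at least $1-\alpha$ is claimed for all large $m_{min}$; or 2) the tolerance may shrink, so that the stopping test determines the sample size, and confidence $1-\alpha$ is claimed in the limit. We prove both. Neither proof needs the limiting distribution of any inner estimate. For the first it is enough that inner errors are small, and for the second that they nearly cancel when averaged.

In summary, we give a one-paragraph proof of the guarantee at fixed tolerance; a proof that is uniform in the tolerance and derives the normal regime instead of assuming it; and an example showing that exact confidence and uniformity cannot be had together.

## 2 Problem definition and previous work

In the leave-one-out score for kernel regression, the $i$th term is $(y_i-u_i/v_i)^2$, where $u_i$ and $v_i$ are sums over the remaining points. In general, a *nested sum* has the form

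$$G=\sum_{i\in I}F_i(g_i),$$

where $I$ is finite and each $g_i$ is a finite vector of nested sums of smaller depth. In a *flat* sum the $F_i$ are constants. We write $\mu$ and $\sigma^2$ for the mean and variance of the exact terms $F_i(g_i)$, so that $G=|I|\mu$.

Let $m=m_{min}$, and let $z$ be the upper $\alpha/2$ normal quantile, where $0<\alpha<1$. Algorithms 1 and 2 of [1] process a call on $G$ as follows. Stratification is added in Section 5.

> To take a sample, draw $i$ uniformly from $I$, estimate each coordinate of $g_i$ by a recursive call with the same parameters, and record $F_i(\hat g_i)$.
>
> Begin with a pilot of $m$ samples. Given $N$ samples with mean $\hat\mu$ and variance $\hat\sigma^2$, test whether
> $$N\ \ge\ T:=z^2\,\frac{(1+\epsilon)^2}{\epsilon^2}\,\frac{\hat\sigma^2}{\hat\mu^2}. \tag{1}$$
> If so, return $\hat G=|I|\hat\mu$. Otherwise take $\lceil T\rceil-N$ more samples and test again.

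Fix a nested sum $S$ of depth $d$. A run *succeeds* if it halts with $|\hat S-S|\le\epsilon|S|$. An undefined operation counts as failure.

We make explicit two conditions on which [1] relies. First, each $F_i$ is differentiable at its true argument $g_i$, as the delta method there requires. Second, no sum occurring in $S$, including $S$ itself, is zero. The test divides by $\hat\mu^2$, so a call never returns zero and could not meet a relative error target for such a sum. We assume no boundedness or global smoothness of the $F_i$.

**Previous work.** The only argument we know for this guarantee is that of [1]. It uses joint normality of the inner estimates, the multivariate delta method, a mixture of normal laws, and a stratified Central Limit Theorem (CLT). It treats asymptotically centered terms as exactly unbiased, and applies the CLT at a data-dependent sample size. Our proofs account for both effects.

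Related results belong to two groups. The first concerns random sample sizes without nesting. Anscombe [2] introduced the comparison with a nearby deterministic sample size, which we use below. It underlies the classical theory of stopping rules [3, 4, 5], surveyed in [6]. Étoré and Jourdain [7] handle adaptive stratification by a martingale CLT.

The second group concerns nesting with prescribed sample sizes [8, 9]. The closest work is that of Rainforth et al. [9], who prove consistency under a continuity condition and propagate bias and mean square error through any number of levels. We borrow that bookkeeping. Our contribution is a short way to combine these standard ideas when every level stops and allocates adaptively. No result of [1]–[9] is assumed.

## 3 Single-stage Monte Carlo

We begin with three facts about a single call. Put

$$M=m+\epsilon^{-2},\qquad \delta=M^{-1/2},\qquad L=\sqrt{m\log M}.$$

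Here $M$ is the scale of the sample size and $\delta$ is the scale of the error. All limits are taken along a sequence of pairs $(m,\epsilon)$ with

$$m\to\infty,\qquad \log M=o(m). \tag{2}$$

This includes the case of fixed $\epsilon$, and it implies $\log M=o(L)$ and $L=o(m)$. Bounds written with $O$ and $o$ are nonrandom and may depend on $S$ and $\alpha$. We write $\|U\|=(EU^2)^{1/2}$, and $\bar U_n$ for the mean of $U_1,\dots,U_n$.

Let a call read its indices from an infinite i.i.d. *stream*, and let $X_1,X_2,\dots$ be the corresponding exact terms. The stream is *balanced* if

$$\Big|\sum_{k\le n}(X_k^r-EX_1^r)\Big|\le\sqrt{Ln}\qquad\text{for } r=1,2\text{ and all } n\le M^2 .$$

**Lemma 1.** *A stream is unbalanced with probability $o(M^{-s})$ for every fixed $s$. On a balanced stream, for all $n\le M^2$, the mean and variance of $X_1,\dots,X_n$ are within $O(\sqrt{L/n})$ of $\mu$ and $\sigma^2$.*

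*Proof.* Hoeffding's inequality [10] says that a sum of $n$ independent variables, each in an interval of length $h$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nh^2)}$. The $X_k$ take finitely many values, so imbalance has probability at most $4M^2e^{-cL}$ for some $c>0$. The second assertion follows from the definition. ∎

The next classical fact controls a sample mean however its size is chosen.

**Lemma 2.** *Let $U_1,U_2,\dots$ be i.i.d. with variance $\tau^2<\infty$, and set $\bar U_\infty=EU_1$. For integers $1\le a\le b$, and also for $b=\infty$,*

$$\Big\|\sup_{a\le n\le b}|\bar U_n-\bar U_b|\Big\|\le 2\tau\sqrt{1/a-1/b}.$$

*Proof.* By symmetry, $E[\bar U_n\mid \bar U_{n+1},\bar U_{n+2},\dots]=\bar U_{n+1}$. For finite $b$, the variables $\bar U_n-\bar U_b$ therefore form a martingale as $n$ descends from $b$ to $a$. Its last term has norm $\tau\sqrt{1/a-1/b}$. Doob's inequality [11] bounds the norm of a martingale's largest absolute value by twice the norm of its last term. The case $b=\infty$ follows by taking limits. ∎

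Finally, as observed in [1], a call that has passed its test satisfies

$$|\hat\mu-\mu|\le z\hat\sigma/\sqrt N\quad\Longrightarrow\quad|\hat\mu-\mu|\le\epsilon|\mu|. \tag{3}$$

Indeed, the left side and Equation 1 give $(1+\epsilon)|\hat\mu-\mu|\le\epsilon|\hat\mu|\le\epsilon|\mu|+\epsilon|\hat\mu-\mu|$.

## 4 Multi-stage Monte Carlo

We draw all randomness in advance. Each call has a stream, and each position in that stream has its own subcalls, independently of the other positions. Write $Y_k$ for the term computed at position $k$ in place of $X_k$.

A call is *near* if it is reached from the root using only positions $k\le M^2$. There are $O(M^{2d})$ near calls. Let $B$ be the event that all their streams are balanced. Lemma 1 and a union bound give $P(B)\to1$.

**Theorem 1.** *For every $\epsilon>0$ there is an $m_0$ such that, for all $m\ge m_0$, the algorithm succeeds with probability at least $1-\alpha$. Continuity of each $F_i$ at $g_i$ suffices.*

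*Proof.* We show by induction on depth that, on $B$ and for large $m$, every near call stops at its first test and returns $G+o(1)$. For $k\le m$ we have $Y_k=X_k+o(1)$, trivially for a flat sum and otherwise by induction and continuity. Lemma 1 then gives $\hat\mu=\mu+o(1)$ and $\hat\sigma^2=\sigma^2+o(1)$ at the first test. Since $\mu\ne0$, we get $T=O(1)<m$, which completes the induction. For large $m$ the run therefore succeeds on $B$, and $P(B)\ge1-\alpha$. ∎

This proof takes the pilot so large that no further samples are requested. Section 6 shows that confidence of at least $1-\alpha$ can require a pilot that large. We now turn to the asymptotic guarantee, in which the stopping test may supply almost all of the samples.

**Theorem 2.** *Along any sequence satisfying Equation 2, the success probability has lower limit at least $1-\alpha$. If $\sigma>0$ for the outermost sum, then at termination $\sqrt N(\hat\mu-\mu)/\hat\sigma$ converges in law to a standard normal.*

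*Proof.* For the analysis, add a *guard*: a call whose stream is unbalanced returns its exact value without sampling. We show by induction on depth that, for large $m$, every guarded call halts using only positions $k\le M^2$, and that its error $D=\hat G-G$ satisfies

$$|D|=O(\delta\sqrt L)\ \text{ always},\qquad \|D\|=O(\delta),\qquad ED=o(\delta). \tag{4}$$

Note that $\delta\sqrt L\le\sqrt{L/m}=o(1)$.

*Step 1: inner errors average out.* Let $e_k=Y_k-X_k$, which is zero for a flat sum. Otherwise, given the index $i$,

$$e_k=\nabla F_i(g_i)\cdot(\hat g_i-g_i)+o(1)\,|\hat g_i-g_i|.$$

The $o(1)$ is uniform because $\hat g_i-g_i=o(1)$ always. Each coordinate of $\hat g_i-g_i$ satisfies the three bounds in Equation 4, so $e_k$ does too. The $e_k$ are i.i.d., and Lemma 2 gives

$$\Big\|\sup_{n\ge m}|\bar e_n|\Big\|\le|Ee_1|+\frac{2\|e_1\|}{\sqrt m}=o(\delta). \tag{5}$$

*Step 2: the sample size is nearly deterministic.* Let $\lambda=z^2(1+\epsilon)^2/(\epsilon^2\mu^2)$, which is $O(M)$. On a balanced stream, every test with $N\le M^2$ has $\hat\mu=\mu+o(1)$ and $\hat\sigma^2=\sigma^2+o(1)$, and hence $T=\lambda\sigma^2+o(M)$. A failed test raises $N$ to $\lceil T\rceil$. Thus $N$ remains $O(M)$, and the call halts with

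$$N=\max(m,\lambda\sigma^2)+o(M). \tag{6}$$

If $\sigma>0$, it follows that $a\le N\le b$ for nonrandom integers $a\sim b$ of order $M$. If $\sigma=0$, every $\bar X_n$ equals $\mu$, and we simply put $a=b=m$.

*Step 3: the output is nearly an ordinary sample mean.* Write $\hat G/|I|=\bar X_b+R$. On a balanced stream $\hat\mu=\bar X_N+\bar e_N$, so

$$|R|\le\sup_{a\le n\le b}|\bar X_n-\bar X_b|+\sup_{n\ge m}|\bar e_n|.$$

Both terms have norm $o(\delta)$, by Lemma 2 and Equation 5. On an unbalanced stream, an event of probability $o(\delta^2)$, the remainder $R=\mu-\bar X_b$ is bounded. Therefore

$$\hat G/|I|=\bar X_b+R,\qquad \|R\|=o(\delta). \tag{7}$$

Since $\bar X_b-\mu$ has mean zero and norm $\sigma/\sqrt b=O(\delta)$, the last two bounds in Equation 4 follow. The first holds because, on a balanced stream, $\bar X_N-\mu$ and $\bar e_N$ are both $O(\delta\sqrt L)$. This completes the induction.

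*Step 4: the root.* The guarded run makes only near calls, so on $B$ it coincides with the true run. If $\sigma=0$, its error has norm $o(\delta)=o(\epsilon)$, and Chebyshev's inequality gives success with probability tending to one.

If $\sigma>0$, the ordinary CLT applies to $\sqrt b(\bar X_b-\mu)/\sigma$. Moreover $\sqrt b\,R\to0$, $N/b\to1$ and $\hat\sigma\to\sigma$ in probability. This gives the normal limit, and Equation 3 gives the success probability. ∎

It follows that for every $\gamma>0$ there is a $K$, independent of $\epsilon$, such that

$$m\ge K\log(2+1/\epsilon)\quad\Longrightarrow\quad P(\text{success})\ge1-\alpha-\gamma .$$

Otherwise, counterexamples for $K=1,2,\dots$ would form a sequence satisfying Equation 2.

**Sample Complexity.** Equation 6 also determines the cost, giving an asymptotic counterpart of the sample complexity bounds in [1].

**Corollary 2.1.** *Under Equation 2, with probability tending to one, every call in the run takes $\max(m,\lambda\sigma^2)+o(M)$ samples, where $\lambda$ and $\sigma$ refer to that call's sum.*

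## 5 Variance Reduction

It remains to include the two variance reduction devices of [1].

**Stratification.** Partition each index set into fixed strata with relative sizes $p_j>0$, means $\mu_j$ and variances $\sigma_j^2$. Suppose stratum $j$ holds $N_j$ of the $N$ samples, and let $q_j=N_j/N$. Algorithm 3 of [1] applies Equation 1 with

$$\hat\mu=\sum_jp_j\hat\mu_j,\qquad \hat\sigma^2=\sum_j\frac{p_j^2\hat\sigma_j^2}{q_j}.$$

Its allocation routine is described only as using the $\hat\sigma_j$ to approximate the optimal fractions $q_j\propto p_j\sigma_j$. We take the direct implementation, which is essentially rule (a) of [7]. The pilot is divided in proportion to $p_j$, and each later batch in proportion to $p_j\hat\sigma_j$. Each $N_j$ is the stratum's accumulated quota, rounded up.

**Theorem 3.** *Theorems 1 and 2 hold for the stratified algorithm, with $v=\sum_jp_j\sigma_j^2$ in place of $\sigma^2$. Theorem 1 holds for every allocation rule whose pilot gives each stratum at least a fixed positive fraction of the samples.*

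*Proof.* Give each stratum an independent stream, and regard a call as balanced when all its streams are. At the first test the $q_j$ are bounded below, and Lemma 1 gives $\hat\mu_j=\mu_j+o(1)$ and $\hat\sigma_j=\sigma_j+o(1)$ as before. Thus $T=O(1)$ for fixed $\epsilon$, and the proof of Theorem 1 applies.

For Theorem 2, Step 1 applies to each stream with $\lceil p_jm\rceil$ in place of $m$. For Step 2, consider a test with $N\le M^2$ in a balanced call. Again $\hat\mu_j=\mu_j+o(1)$ and $\hat\sigma_j=\sigma_j+o(1)$.

A stratum with $\sigma_j=0$ has $\hat\sigma_j^2=O(\delta^2L)$, by the first bound on $e_k$. It contributes $O(\delta^2L/m)=o(\delta^2)$ to $\hat\sigma^2/N$, and hence $o(N)$ to $T$. If $v=0$, the first test therefore passes. Otherwise put

$$w_j=\frac{p_j\sigma_j}{\sum_lp_l\sigma_l},\qquad V(q)=\sum_{j:\,\sigma_j>0}\frac{p_j^2\sigma_j^2}{q_j}.$$

Every batch since the pilot has been divided in the fractions $w+o(1)$, so

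$$N_j=p_jm+w_j(N-m)+o(N). \tag{8}$$

Thus $q$ lies within $o(1)$ of the segment from $p$ to $w$. On that segment the denominators in $V$ are bounded below. Also $V\le v$ there, because $V$ is convex, $V(p)=v$, and $V(w)=(\sum_jp_j\sigma_j)^2\le v$. Consequently

$$T\le\lambda v+o(M+N),$$

with equality at the first test. A failed test brings $N$ to $T+O(1)$ and adds at least one to the total quota. So $N$ remains $O(M)$, and the call halts with $N=\max(m,\lambda v)+o(M)$. By Equation 8, each stratum with $\sigma_j>0$ ends with $a_j\le N_j\le b_j$, for nonrandom integers $a_j\sim b_j$ of order $M$. Whenever $\sigma_j=0$, put $a_j=b_j=m$ as before.

Step 3, applied to each stream, now yields Equation 4 and

$$\hat G/|I|=\sum_jp_j\bar X_{j,b_j}+R,\qquad\|R\|=o(\delta).$$

If $v=0$, the sum on the right equals $\mu$. If $v>0$, it combines finitely many independent ordinary sample means. It is then asymptotically normal about $\mu$, with variance $s^2=\sum_jp_j^2\sigma_j^2/b_j$ of order $\delta^2$. The estimates above give $\hat\sigma^2/N\sim s^2$ on $B$, and Step 4 finishes the proof. ∎

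**Correlated Sampling.** The calls estimating the coordinates of one $g_i$ may share their random indices, provided each call's tree of streams keeps its usual law. No change to the proofs is needed. They combine sibling calls only through a union bound, linearity of expectation and the triangle inequality.

## 6 An example

One small problem explains the form of our two guarantees. Take

$$g=1+3,\qquad S=\sum_{i\in\{1,3\}}\big(i+|g-4|^{5/4}\big).$$

Both sums have $\mu=2$ and $\sigma=1$, and the summands are continuously differentiable. An outer sample is $Y=X+e$, where $e=|\hat g-4|^{5/4}$ is independent of $X$. All samples lie in $[1,6]$, so every call halts.

**Proposition 1.** *(i) If $\epsilon=3^{-m}$ and $m\to\infty$, the success probability tends to zero. (ii) If $m=\lceil\lambda+\lambda^{2/3}\rceil$, where $\lambda=z^2(1+\epsilon)^2/(4\epsilon^2)$, the success probability is strictly below $1-\alpha$ for all small $\epsilon$.*

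*Proof.* (i) With probability $2^{1-m}$ an inner pilot is constant, and the call immediately returns $2$ or $6$. Hence $Ee\ge2^{1-m}$. Since $\operatorname{Var}Y\ge1$, the first outer threshold exceeds $c\epsilon^{-2}$ with probability tending to one, for some $c>0$. By Lemma 2, $(\hat\mu-2-Ee)/\epsilon$ is then bounded in probability. But $Ee/\epsilon\to\infty$.

(ii) By Hoeffding's inequality, outside an event of probability $O(me^{-cm^{1/5}})$, the exact terms in the outer pilot and in its $m$ inner pilots have means $2+O(m^{-2/5})$ and variances $1+O(m^{-2/5})$. Each inner call then has $T=\lambda+O(m^{3/5})<m$ and stops at once, with $e=O(m^{-1/2})$. The outer call stops at once for the same reason.

We may therefore calculate with exactly $m$ samples at both levels. In that model $\operatorname{Var}Y=1+O(1/m)$. The bias $Ee$ has order $m^{-5/8}$, by Jensen's inequality from above and the CLT from below. Put $t=\sqrt m\,Ee$, which has order $m^{-1/8}$, and note that $2\epsilon\sqrt m=z+O(m^{-1/3})$.

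By the Berry–Esseen theorem [11], a standardized sum of $m$ i.i.d. variables, uniformly bounded and with variance bounded below, has distribution function within $O(m^{-1/2})$ of the normal distribution function $\Phi$. The success probability is thus

$$\Phi(z-t)-\Phi(-z-t)+O(m^{-1/3})=1-\alpha-z\Phi'(z)\,t^2+O(m^{-1/3}).$$

Since $t^2$ has order $m^{-1/4}$, this is eventually below $1-\alpha$. ∎

Part (i) shows that the logarithmic growth condition in Theorem 2 cannot be dropped. Part (ii) shows that its limit cannot be replaced by an exact inequality. It also shows that, for this problem, any valid $m_0$ in Theorem 1 exceeds $\lambda\sigma^2$, the sample size the stopping test aims for.

## 7 Conclusion

We have proved the error guarantee of Holmes, Gray and Isbell at every depth, with stratification and correlated sampling. At fixed tolerance it follows from concentration and continuity. At shrinking tolerance it follows because the whole recursive procedure differs negligibly from a fixed-size sample mean of exact terms. As in the original statement, the required pilot size depends on the problem, and we give no rule for certifying it from the samples.
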